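\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rd}{R_{\rm d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{A finite convergence test for an accelerated iteration for algebraic Riccati equations with indefinite rational coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accelerated fixed-point iteration (AFPI), which includes the doubling algorithm, converges R-superlinearly for a discrete-time algebraic Riccati equation with positive semidefinite weights and a positive semidefinite solution. We treat arbitrary Hermitian weights, for Gaussian rational data and in exact arithmetic. If the coefficients have order $n$ and $b$-bit entries over a common denominator, then AFPI never breaks down and converges R-superlinearly to a solution if and only if it completes $O(n^4(b+\log n))$ steps and the last iterate passes an explicit test on its norm and residual. Nothing is assumed about solvability, eigenvalues or partial multiplicities. Convergence to a solution at an arbitrary speed is also decidable. We then show that the customary hypotheses are hard to verify when the constant term is indefinite. Breakdown of the plain iteration is equivalent to the Skolem problem, and both breakdown of AFPI and existence of a positive semidefinite supersolution are NP-hard to decide.
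\end{abstract}
\end{frontmatter}

\section{Introduction}

Algebraic Riccati equations are central to linear-quadratic control, and doubling iterations are among the standard methods for solving them \cite{HLL,LR}. This paper deals with the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\Rd(X):=H+A^\ast X(I+GX)^{-1}A,
\end{equation}
where $A,G,H\in\mathbb{C}^{n\times n}$, and $G$ and $H$ are Hermitian but need not be semidefinite. The fixed-point iteration (FPI) is $X_0=0$, $X_{m+1}=\Rd(X_m)$. The accelerated fixed-point iteration (AFPI) of order $r\geq2$, due to Lin and Chiang \cite{LC18,LC20}, reaches the index $m=r^k$ in $k$ steps. For $r=2$ it is the structure-preserving doubling algorithm (SDA). Either iteration \emph{breaks down} if it has to invert a singular matrix.

For $G,H\geq0$ there is no breakdown. Chiang \cite{C} showed that AFPI then converges R-superlinearly to the minimal positive semidefinite solution whenever the set
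\[
\mathbb{R}_{\geq}=\{X\geq0\mid X\geq\Rd(X)\}
\]
is nonempty, whatever the spectral radius of the closed-loop matrix. Other extremal solutions are treated in \cite{CF}. Three issues are raised in \cite{C}. Criteria based on partial multiplicities are difficult to apply, the condition $\mathbb{R}_\geq\neq\emptyset$ appears difficult to check, and the case of indefinite $H$ is left for future work.

The known convergence theorems for general indefinite data are conditional. The analysis of the critical case in \cite{HL} assumes even partial multiplicities on the unit circle and a well-defined iteration. The recent general framework \cite{Liu} also assumes that no breakdown occurs. The asymptotic behaviour of Riccati flows and of SDA has been described through Grassmann manifolds and canonical forms \cite{KLS,Sh}, and breakdown can be circumvented by changing the algorithm \cite{MP}. These results do not provide a finite procedure that tells whether AFPI will succeed on a given equation.

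We give such a procedure for equations with entries in $\mathbb{Q}(i)$. We say that \eqref{dare} has \emph{size} $(n,b)$, with $b\geq1$, if there is a positive integer $q\leq2^b$ such that the entries of $qA$, $qG$ and $qH$ are Gaussian integers of modulus at most $2^b$. All iterations are carried out in exact arithmetic. Our results are the following.
\begin{enumerate}
\item The first $O(n^4(b+\log n))$ steps of AFPI decide whether it runs forever and converges R-superlinearly to a solution. If it does, an error bound depending only on $n$, $b$, $r$ and the step number holds from then on (Theorem~\ref{main}). No eigenvalue or elementary divisor is computed.
\item Convergence to a solution at an arbitrary speed is decidable, for FPI and for AFPI. If absence of breakdown is granted, polynomially many arithmetic operations and comparisons suffice (Theorem~\ref{any}).
\item Already for $G\geq0$ of rank at most two, deciding breakdown of FPI is equivalent to the Skolem problem, and deciding breakdown of AFPI is NP-hard (Theorem~\ref{hard}). Deciding whether $\mathbb{R}_\geq\neq\emptyset$ is NP-hard as well (Theorem~\ref{super}).
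\end{enumerate}
The polynomial bounds count steps or arithmetic operations. They are not bounds on bit complexity.

The linearization of a Riccati map by minors, which we use throughout, is classical; see \cite{Sh} for the geometric picture. Combining a fast iteration with a separation bound for algebraic numbers is an idea of Tiwari \cite{T}; see also \cite{ABKM}. The closest step bound known to us is that of Etessami, Wojtczak and Yannakakis \cite{EWY} for Newton's method on quasi-birth-death equations, which relies on nonnegativity. Here no order structure is available, and the linearization has exponentially large dimension. A direct separation bound for its eigenvalues would therefore give exponentially many steps. Lemma~\ref{gap} overcomes this.

Section 2 contains the linearization and the arithmetic estimates. The convergence tests are proved in Section 3. Section 4 treats the customary hypotheses and gives two examples, and Section 5 concludes.

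We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for the direct sum, and $\wedge^dY$ for the $d$th compound of $Y$, that is, its matrix of $d\times d$ minors. We put $N=\binom{2n}{n}$. The notation $x\preceq y$ means
\[
x\leq\Omega y,\qquad \Omega=2^{\,b\,2^{cn}},
\]
where $c$ is a computable absolute constant. Factors such as $N^N$, $\Omega^2$ and $\Omega^N$ are absorbed by increasing $c$. The notation is used finitely many times, so a single $\Omega$ serves for all of its occurrences.

\section{Preliminaries}

We begin with the iteration. For triples $\mathbb{X}=(A,G,H)$ and $\mathbb{X}'=(A',G',H')$ such that $\Delta=(I+GH')^{-1}$ exists, let
\begin{equation}\label{F}
F(\mathbb{X},\mathbb{X}')=\bigl(A'\Delta A,\ G'+A'\Delta GA'^\ast,\ H+A^\ast H'\Delta A\bigr).
\end{equation}
The Riccati operator of this triple is the composition $\Rd\circ\Rd'$ of the operators of $\mathbb{X}$ and $\mathbb{X}'$, as a rational function of $X$ \cite{LC18,LC20}.

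\begin{Algorithm}[AFPI of order $r\geq2$]
Let $\widehat{\mathbb{X}}_0=(A,G,H)$. Given $\widehat{\mathbb{X}}_k=(\widehat A_k,\widehat G_k,\widehat H_k)$, step $k+1$ computes
\[
\mathbb{Y}_1=\widehat{\mathbb{X}}_k,\qquad
\mathbb{Y}_{j+1}=F(\widehat{\mathbb{X}}_k,\mathbb{Y}_j)\quad(1\leq j<r),\qquad
\widehat{\mathbb{X}}_{k+1}=\mathbb{Y}_r.
\]
\end{Algorithm}

\begin{Definition}
AFPI converges R-superlinearly to $X_\star$ if
\[
\limsup_{k\to\infty}\|\widehat H_k-X_\star\|^{1/r^k}<1.
\]
A matrix $Z$ is an $\eps$-solution of \eqref{dare} if $I+GZ$ is nonsingular and
\[
\|Z\|_F\leq1/\eps,\qquad \|\Rd(Z)-Z\|_F\leq\eps.
\]
\end{Definition}

For $X\in\mathbb{C}^{n\times n}$ let $\pi(X)=\wedge^n\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]\in\mathbb{C}^N$. Let $\ell(v)$ be the coordinate of $v\in\mathbb{C}^N$ that belongs to the first $n$ rows, so that $\ell(\pi(X))=1$. Up to sign, the entries of $X$ are among the coordinates of $\pi(X)$. A vector is \emph{decomposable} if it equals $\wedge^nY$ for a $2n\times n$ matrix $Y$. The decomposable vectors form a closed set, and such a vector $v$ with $\ell(v)\neq0$ equals $\ell(v)\pi(X)$ for a unique $X$. Define
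\[
\mathcal{M}=\begin{bmatrix}A&0\\-H&I\end{bmatrix},\qquad
\mathcal{L}=\begin{bmatrix}I&G\\0&A^\ast\end{bmatrix},\qquad
\T=\operatorname{adj}_n(\mathcal{M})\wedge^n\!\mathcal{L}.
\]
Here $\operatorname{adj}_n(\mathcal{M})=\det(\mathcal{M})\wedge^n(\mathcal{M}^{-1})$. By Jacobi's identity its entries are signed $n\times n$ minors of $\mathcal{M}$, and this defines it for singular $\mathcal{M}$ too. Finally, put
\[
v_m=\T^m\pi(0),\qquad u_m=\ell(v_m).
\]

\begin{Lemma}\label{lin}
The following statements hold.
\begin{itemize}
\item[\rm(a)] $\ell(\T\pi(X))=\det(I+GX)$. If this number is nonzero, then
\[
\T\pi(X)=\det(I+GX)\,\pi(\Rd(X)).
\]
\item[\rm(b)] FPI reaches $X_m$ if and only if $u_1,\ldots,u_m\neq0$. In this case $v_m=u_m\pi(X_m)$.
\item[\rm(c)] AFPI completes $k$ steps if and only if $u_{jr^i}\neq0$ for $0\leq i<k$ and $2\leq j\leq r$. In this case $v_{r^k}=u_{r^k}\pi(\widehat H_k)$.
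\end{itemize}
\end{Lemma}
\begin{proof}
Take $n$th compounds in
\[
\mathcal{M}\begin{bmatrix}I\\\Rd(X)\end{bmatrix}
=\mathcal{L}\begin{bmatrix}I\\X\end{bmatrix}(I+GX)^{-1}A
\]
and multiply by $\operatorname{adj}_n(\mathcal{M})$. Since $\det\mathcal{M}=\det A$, this proves (a) when $A$ and $I+GX$ are nonsingular. The other cases follow by continuity, and (b) follows by induction.

For (c), write $\T_{\mathbb{X}}$ for the matrix attached to a triple $\mathbb{X}$. By (a), $\T_{\mathbb{X}'}\pi(0)=\pi(H')$, and hence
\begin{equation}\label{pivot}
\ell(\T_{\mathbb{X}}\T_{\mathbb{X}'}\pi(0))=\det(I+GH').
\end{equation}
Suppose that this is nonzero, and let $G''$ be the middle matrix in \eqref{F}. For $X$ near $0$, Sylvester's determinant identity gives
\[
\det(I+G\Rd'(X))\det(I+G'X)=\det(I+GH')\det(I+G''X).
\]
The minors of $X$ are linearly independent polynomials, so the vectors $\pi(X)$ with $X$ near $0$ span $\mathbb{C}^N$. Thus (a) yields
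\begin{equation}\label{prod}
\T_{\mathbb{X}}\T_{\mathbb{X}'}=\det(I+GH')\,\T_{F(\mathbb{X},\mathbb{X}')}.
\end{equation}
Assign the index $m=jr^i$ to the triple $\mathbb{Y}_j$ of step $i+1$, and note that $u_1=1$. By \eqref{pivot}, \eqref{prod} and induction, this triple can be formed from its predecessors exactly when $u_m\neq0$, and then $\T^m=u_m\T_{\mathbb{Y}_j}$.
\end{proof}

From now until the end of Section 3, the equation has size $(n,b)$. For a nonzero eigenvalue $\lambda$ of $\T$ with spectral projector $P_\lambda$, let
\[
E_{\lambda,j}=(\T/\lambda-I)^jP_\lambda,\qquad c_{\lambda,j}=E_{\lambda,j}\pi(0)\qquad(0\leq j<N).
\]
Then
\begin{equation}\label{exp}
v_m=\sum_{\lambda\neq0}\sum_{j<N}\lambda^m\binom mj c_{\lambda,j}\qquad(m\geq N).
\end{equation}
We call $\lambda\neq0$ \emph{active} if $c_{\lambda,0}\neq0$. Its \emph{degree} is then the largest $p$ with $c_{\lambda,p}\neq0$, and $c_{\lambda,p}$ is an eigenvector. We write $\mu$ for the largest modulus of an active eigenvalue. If none is active, then $v_m=0$ for $m\geq N$, and both iterations break down.

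\begin{Lemma}\label{arith}
Let $\xi\neq0$ be an eigenvalue of $\T$, a difference of two eigenvalues, or an entry of some $E_{\lambda,j}$. Then $|\xi|\preceq1$ and $1\preceq|\xi|$. Moreover, $\|\T\|\preceq1$.
\end{Lemma}
\begin{proof}
The matrix $q^{2n}\T$ has Gaussian integer entries of modulus at most $N(n!\,2^{nb})^2$. Scaling does not change $E_{\lambda,j}$, and $q^{2n}\preceq1$. We may therefore assume that $\T$ is integral.

Suppose that a nonzero algebraic integer has at most $N^2$ conjugates over $\mathbb{Q}(i)$, all of modulus $\preceq1$. Their product is a nonzero Gaussian integer, so the reciprocal also has modulus $\preceq1$. This covers the eigenvalues and their differences.

Write the characteristic polynomial as $(z-\lambda)^ag(z)$ with $g(\lambda)\neq0$. Checking on each root subspace shows that
\[
P_\lambda=I-\bigl(I-g(\T)/g(\lambda)\bigr)^a.
\]
Hence $g(\lambda)$ and the entries of $\lambda^jg(\lambda)^aE_{\lambda,j}$ are algebraic integers in $\mathbb{Q}(i,\lambda)$. Their conjugates are the same expressions at other eigenvalues, and so have modulus $\preceq1$. The preceding observation applies to them as well.
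\end{proof}

This argument would separate the moduli of the eigenvalues of $\T$ only by a doubly exponentially small amount. The next lemma shows that the one gap which matters is much larger. The reason is that the starting vector is decomposable.

\begin{Lemma}\label{gap}
There is a computable $\delta=\delta(n,b)\in(0,1)$ with $\log_2(1/\delta)=O(n^4(b+\log2n))$ such that every active eigenvalue satisfies $|\lambda|=\mu$ or $|\lambda|\leq2^{-\delta}\mu$.
\end{Lemma}
\begin{proof}
We may assume that an active eigenvalue exists. Replacing $(\mathcal{M},\mathcal{L})$ by $(U\mathcal{M}V,U\mathcal{L}V)$, with $U$ and $V$ nonsingular, replaces $\T$ by $\det(UV)(\wedge^nV)^{-1}\T\wedge^nV$. If both matrices are triangular, with diagonals $(m_i)$ and $(l_i)$, then $\T$ is triangular with diagonal entries
\[
\prod_{i\in\mathcal{I}}l_i\prod_{i\notin\mathcal{I}}m_i,\qquad|\mathcal{I}|=n.
\]
The generalized Schur form of a singular pencil has $l_i=m_i=0$ for some $i$, which would make $\T$ nilpotent. So the pencil is regular, and we can choose
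\begin{equation}\label{weier}
U\mathcal{M}V=J_1\oplus I\oplus I,\qquad U\mathcal{L}V=I\oplus S\oplus J_2,
\end{equation}
with $J_1,J_2$ nilpotent and $S$ nonsingular. Let $n_1$ be the order of $J_1$, and let $d=n-n_1$.

Group the coordinates of $\mathbb{C}^N$ by the number of rows that they take from each of the three blocks. The transformed $\T$ leaves each group invariant. It is nilpotent on all groups except $(n_1,d,0)$, where it acts as $\wedge^dS$. The starting vector has a nonzero component in that group. Hence column operations bring $V^{-1}\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ to the form
\[
\begin{bmatrix}I_{n_1}&0\\ \ast&W\\ \ast&\ast\end{bmatrix},\qquad\operatorname{rank}W=d,
\]
and the component is a multiple of $\wedge^dW$. With $\gamma=1/\det(UV)$ and a constant $\gamma_0\neq0$ we obtain
\begin{equation}\label{small}
v_m=\gamma_0\gamma^m\wedge^n\Gamma(S^mW)\quad(m\geq N),\qquad
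\Gamma(Y):=V\begin{bmatrix}I&0\\0&Y\\0&0\end{bmatrix}.
\end{equation}
The active eigenvalues are $\gamma$ times those eigenvalues of $\wedge^dS$ in whose root subspaces $\wedge^dW$ has a nonzero component.

If $d=0$, there is only one. Otherwise choose a basis in which $S=S_1\oplus\cdots\oplus S_s$, where all eigenvalues of $S_j$ have modulus $\rho_j$ and $\rho_1>\cdots>\rho_s$. For a set of $d$ rows, let $a_j$ count those in the first $j$ blocks. The coordinates with given $(a_1,\ldots,a_{s-1})$ span an invariant subspace of $\wedge^dS$, on which every eigenvalue has modulus
\[
\rho_s^d\prod_{j<s}(\rho_j/\rho_{j+1})^{a_j}.
\]
If the corresponding minor of $W$ is nonzero, then $a_j$ is at most the rank of the first $j$ block rows of $W$. Choosing independent rows greedily from the top attains all of these bounds at once, and this choice gives $\mu$. Any other active modulus is therefore at most $\mu\rho_{j+1}/\rho_j$ for some $j$.

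It remains to separate the $\rho_j$, which is a standard estimate; compare \cite{Bug}. Multiply $\det(q\mathcal{L}-zq\mathcal{M})$ by the polynomial with conjugate coefficients. The product $f\in\mathbb{Z}[z]$ has degree at most $4n$, and its Mahler measure satisfies $\log M(f)=O(n(b+\log2n))$. Let $\alpha,\beta$ be nonzero roots with $|\alpha|<|\beta|$, and let $D\leq(4n)^4$ be the degree of $\mathbb{Q}(\alpha,\bar\alpha,\beta,\bar\beta)$. For the absolute logarithmic height $h$, each of the four generators $\xi$ satisfies
\[
Dh(\xi)\leq(4n)^3\deg(\xi)h(\xi)\leq(4n)^3\log M(f).
\]
Liouville's inequality $\log|\xi|\geq-Dh(\xi)$ holds for every nonzero element of this field \cite[Chapter 1]{BG}. Thus
\[
\log\bigl(1-|\alpha/\beta|^2\bigr)\geq-4(4n)^3\log M(f)-(4n)^4\log2,
\]
which gives the required $\delta$.
\end{proof}

\section{Main results on the DARE}

Both tests rest on a comparison between $\eps$-solutions and eigenvectors of $\T$.

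\begin{Lemma}\label{near}
The following statements hold.
\begin{itemize}
\item[\rm(a)] Let $Z$ be an $\eps$-solution with $\eps\leq1/(4n)$, let $v$ be a multiple of $\pi(Z)$, and let $\zeta=\det(I+GZ)$. Then
\[
|\ell(v)|\geq(\eps/2)^n\|v\|,\qquad\|(\T-\zeta I)v\|\preceq\eps\|v\|.
\]
\item[\rm(b)] Let $\lambda$ be active of degree $p$. Suppose that $c=c_{\lambda,p}$ is decomposable and $\ell(c)\neq0$. Then $c=\ell(c)\pi(X_\star)$ for a solution $X_\star$ of \eqref{dare}. Moreover, there is an $\Omega_0\preceq1$ with the following property. If $v$ is decomposable and $\|v-c\|\leq\eta\leq1/\Omega_0$, then $\ell(v)\neq0$, $v=\ell(v)\pi(Z)$, $I+GZ$ is nonsingular, and
\[
\|Z\|_F\preceq1,\qquad\|Z-X_\star\|_F+\|\Rd(Z)-X_\star\|_F\preceq\eta.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
The first bound in (a) follows from $\|\pi(Z)\|^2=\det(I+Z^\ast Z)\leq(2/\eps)^{2n}$. Next, $\pi(\Rd(Z))=\wedge^n(I+\mathcal{E})\pi(Z)$, where $\mathcal{E}$ has the residual as its lower left block and is zero elsewhere. We have
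\[
\|\wedge^n(I+\mathcal{E})-I\|\leq(1+\eps)^n-1\leq2n\eps\leq\tfrac12.
\]
Lemma~\ref{lin}(a) gives first $|\zeta|\leq2\|\T\|$ and then the second bound.

For (b), applying $\ell$ to $\T c=\lambda c$ gives $\det(I+GX_\star)=\lambda\neq0$. So $X_\star$ is a solution by Lemma~\ref{lin}(a). By Lemma~\ref{arith},
\[
1\preceq|\ell(c)|,\qquad\|c\|\preceq1,\qquad\|\T v/\lambda-c\|\preceq\eta.
\]
For suitable $\Omega_0$, both $\ell(v)$ and $\ell(\T v/\lambda)$ therefore have modulus at least $|\ell(c)|/2$. In particular $\det(I+GZ)\neq0$. Up to sign, the entries of $Z$, $\Rd(Z)$ and $X_\star$ are coordinates of $v$, $\T v/\lambda$ and $c$, divided by the respective values of $\ell$. The estimates follow.
\end{proof}

\subsection{A finite test for superlinear convergence}

We can now state the main result.

\begin{Theorem}\label{main}
There is a computable absolute constant $C$ with the following property. Let \eqref{dare} have size $(n,b)$, let $r\geq2$, and put
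\[
K=Cn^4(b+\log_22n).
\]
Fix any $k$ with $m:=r^k\geq2^K$. Then the following statements about AFPI of order $r$, in exact arithmetic, are equivalent.
\begin{itemize}
\item[\rm(a)] It never breaks down, and it converges R-superlinearly to a solution $X_\star$ of \eqref{dare}.
\item[\rm(b)] It completes $k$ steps, and $\widehat H_k$ is a $2^{-\sqrt m}$-solution.
\end{itemize}
If they hold, then
\begin{equation}\label{err}
\|\widehat H_j-X_\star\|\leq2^{-r^j/2^{K/2}}\qquad\text{for all }j\geq k.
\end{equation}
\end{Theorem}
\begin{proof}
Choose $C$ so large that $\delta\geq4n2^{-K/2}$ and that $\Omega m^{2N}\leq2^{\sqrt m/2}$ for every integer $m\geq2^K$. This is possible by Lemma~\ref{gap}, because $N\leq4^n$ and $\log_2\log_2\Omega=O(n+\log b)$. Put $\eta_m=m^N2^{-\delta m}$. For all $m\geq2^K$ we then have
\begin{equation}\label{tiny}
\Omega\eta_m\leq2^{-3nm/2^{K/2}}\leq2^{-3n\sqrt m}.
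\end{equation}
We use the following auxiliary condition.
\begin{itemize}
\item[(S)] Exactly one active eigenvalue $\lambda$ has modulus $\mu$, its degree is $0$, and $\ell(c_{\lambda,0})\neq0$.
\end{itemize}

\emph{Step 1: {\rm(b)} implies {\rm(S)}.} Let $\eps=2^{-\sqrt m}$. By Lemma~\ref{lin}, $v_m$ is a nonzero multiple of $\pi(\widehat H_k)$, so an active eigenvalue exists. By \eqref{exp} and Lemmas \ref{arith} and \ref{near}(a),
\[
\|v_m\|\preceq m^N\mu^m,\qquad\|(\T-\zeta I)v_m\|\preceq\eps m^N\mu^m.
\]
Let $\lambda$ be active, of modulus $\mu$ and degree $p$. From
\[
E_{\lambda,p}(\T-\zeta I)v_m=(\lambda-\zeta)\lambda^mc_{\lambda,p}
\]
and Lemma~\ref{arith} we get $|\lambda-\zeta|\preceq\eps m^N$. Two such eigenvalues would give $1\preceq\eps m^N$, contrary to the choice of $C$. So $\lambda$ is unique.

It also follows that $\|(\T-\lambda I)v_m\|\preceq\eps m^{2N}\mu^m$. If $p\geq1$, then
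\[
E_{\lambda,p-1}(\T-\lambda I)v_m=\lambda^{m+1}c_{\lambda,p}
\]
gives $1\preceq\eps m^{2N}$, which is again impossible. Hence $p=0$. Now \eqref{exp} and Lemma~\ref{gap} yield
\begin{equation}\label{geo}
\|\lambda^{-s}v_s-c_{\lambda,0}\|\preceq\eta_s\qquad(s\geq N).
\end{equation}
If $\ell(c_{\lambda,0})=0$, then $|\ell(v_m)|\preceq\eta_m\|v_m\|$. By \eqref{tiny} this means $|\ell(v_m)|\leq\eps^{3n}\|v_m\|$, which contradicts Lemma~\ref{near}(a). Thus (S) holds.

\emph{Step 2: consequences of {\rm(S)}.} Condition (S) implies \eqref{geo}. The vectors $v_s$ are decomposable by \eqref{small}, and hence so is $c_{\lambda,0}$. Apply Lemma~\ref{near}(b) and \eqref{tiny}. There is a solution $X_\star$ such that, for \emph{every} $s\geq2^K$, we have $u_s\neq0$ and $v_s=u_s\pi(Z_s)$, where $Z_s$ is a $2^{-\sqrt s}$-solution and
\[
\|Z_s-X_\star\|\leq2^{-s/2^{K/2}}.
\]

\emph{Step 3: the equivalence.} Assume (b). All indices met after step $k$ exceed $2^K$. By Steps 1 and 2 and Lemma~\ref{lin}(c), there is no later breakdown and $\widehat H_j=Z_{r^j}$. This proves \eqref{err} and (a).

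Assume (a). Since $\Rd$ is Lipschitz continuous near $X_\star$, statement (b) holds with some sufficiently large integer in place of $k$. Step 1 gives (S), and Step 2 then gives (b) for the prescribed $k$.
\end{proof}

\begin{Remark}
Take the least admissible even $k$, so that $2^{\sqrt m}$ is obtained by repeated powering. For fixed $r$, the test then uses polynomially many arithmetic operations and comparisons. By \eqref{err}, every run that converges R-superlinearly to a solution reaches accuracy $\eps\leq1/4$ within $\lceil K+\log_2\log_2(1/\eps)\rceil$ steps. In particular, this bound holds for all equations of size $(n,b)$ covered by \cite[Theorem 4.1]{C}.
\end{Remark}

\subsection{Convergence at an arbitrary speed}

With indefinite weights, AFPI may converge only linearly. The relevant condition is then the following weakening of (S). It is understood to fail if no eigenvalue is active.
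\begin{itemize}
\item[(L)] Among the active eigenvalues of modulus $\mu$, exactly one eigenvalue $\lambda$ has the largest degree $p$, and $\ell(c_{\lambda,p})\neq0$.
\end{itemize}
Part (a) of the next theorem is a qualitative statement of the kind studied in \cite{KLS,Sh}. The effective statements (b) and (c) are the point here.

\begin{Theorem}\label{any}
Let \eqref{dare} have size $(n,b)$, and consider FPI or AFPI of any order, in exact arithmetic.
\begin{itemize}
\item[\rm(a)] If the iteration does not break down, then it converges to a solution if and only if {\rm(L)} holds.
\item[\rm(b)] Condition {\rm(L)} can be decided with a number of rational arithmetic operations and comparisons that is polynomial in $n$ and $b$.
\item[\rm(c)] If {\rm(L)} holds, then $u_m\neq0$ whenever $\log_2m\geq b\,2^{C'n}$, where $C'$ is a computable absolute constant.
\end{itemize}
Consequently, it is decidable whether the iteration is well defined and converges to a solution.
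\end{Theorem}
\begin{proof}
Suppose that an active eigenvalue exists. Let $p$ be the largest degree among the active eigenvalues of modulus $\mu$, and let $\mathcal{D}$ be the set of those that attain it. We separate the two roles of $m$ in \eqref{exp} by putting
\[
w(m,t)=\frac1{\mu^m\binom tp}\sum_{\lambda\neq0}\sum_{j<N}\lambda^m\binom tjc_{\lambda,j},\qquad
w_m=\sum_{\lambda\in\mathcal{D}}(\lambda/\mu)^mc_{\lambda,p}.
\]
For $j<p$ and $t\geq N$ we have $\binom tj/\binom tp\leq N^N/t$. Lemmas \ref{arith} and \ref{gap} therefore give
\begin{equation}\label{two}
\|w(m,t)-w_m\|\preceq t^{-1}+t^N2^{-\delta m}\qquad(m,t\geq N).
\end{equation}
Also $\|w_m\|\preceq1$, and applying $P_\lambda$ with $\lambda\in\mathcal{D}$ shows that $1\preceq\|w_m\|$.

The vector $w(m,m)$ is a positive multiple of $v_m$. If (L) holds, then $c_{\lambda,p}$ is decomposable by \eqref{two}. Lemma~\ref{near}(b), applied to $(\mu/\lambda)^mw(m,m)$, gives both convergence and (c).

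Conversely, let the iterates converge to a solution $X_\star$. Along a subsequence of the indices, each $(\lambda/\mu)^m$ has a unimodular limit $\omega_\lambda$. Then $\sum_{\lambda\in\mathcal{D}}\omega_\lambda c_{\lambda,p}$ is a nonzero multiple of $\pi(X_\star)$, which is an eigenvector of $\T$ with $\ell(\pi(X_\star))=1$. This forces (L) and proves (a).

For (b), compute \eqref{weier} and $W$. This requires only ranks, kernels and images of matrix powers over $\mathbb{Q}(i)$. It also detects the case in which no eigenvalue is active. Compute the Jordan--Chevalley decomposition $S=S_{\rm s}S_{\rm u}$ into commuting semisimple and unipotent factors. These standard computations take polynomially many rational operations. The corresponding factors of $\gamma\wedge^dS$ are $\gamma\wedge^dS_{\rm s}$ and $\wedge^dS_{\rm u}$. As in \eqref{small}, $w(m,t)$ is therefore a nonzero multiple of $\wedge^nY$, where
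\[
Y=\Gamma(S_{\rm s}^mS_{\rm u}^tW).
\]

Take $\eps=2^{-2^a}\leq\Omega^{-2}$ with an integer $a=O(n+\log b)$, and let $t=\eps^{-2n}$. Take $m=2^{a'}\geq N$ with $t^N2^{-\delta m}\leq1/t$ and an integer $a'=O(n^4(b+\log2n))$. The quantities $\eps$, $t$ and $S_{\rm s}^m$ are obtained by repeated squaring, and
\[
S_{\rm u}^t=\sum_{j<2n}\binom tj(S_{\rm u}-I)^j.
\]
So $Y$ costs polynomially many operations. We claim that (L) holds if and only if the column space of $Y$ is that of $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$ for an $\eps$-solution $Z$.

The error in \eqref{two} is now $\preceq\eps^{2n}$. If (L) holds, Lemma~\ref{near}(b) provides such a $Z$. Conversely, suppose that $Z$ exists. Lemma~\ref{near}(a), whose proof also gives $|\zeta|\preceq1$, yields
\[
\|(\T-\zeta I)w_m\|\preceq\eps,\qquad\eps^n\preceq|\ell(w(m,t))|.
\]
Applying $P_\lambda$ in the first estimate shows that $|\lambda-\zeta|\preceq\eps$ for each $\lambda\in\mathcal{D}$. By Lemma~\ref{arith}, $\mathcal{D}$ has one element. If $\ell(c_{\lambda,p})=0$, the second estimate gives $\eps^n\preceq\eps^{2n}$, which is false. This proves the claim and (b).

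For the last assertion, decide (L). If it holds, run the iteration until its index passes the bound in (c).
\end{proof}

\section{The customary hypotheses and examples}

The tests above assume neither absence of breakdown nor $\mathbb{R}_\geq\neq\emptyset$. We now examine how difficult these two conditions are to verify. Hardness refers to the usual Turing model.

\subsection{Breakdown}

The \emph{Skolem problem} asks whether a given rational linear recurrence sequence has a zero term. Its decidability is a long-standing question \cite{OW}. The next lemma embeds such sequences in a DARE.

\begin{Lemma}\label{real}
Let $s_0=1$, $s_1=-1$ and $s_{j+1}-s_j=c^\top M^jd$ for $j\geq0$, where $M,c,d$ are real and rational. One can construct in polynomial time a real rational DARE which has a symmetric solution, has $G\geq0$ of rank at most two, and satisfies $u_m=(-1)^ms_m$ for all $m$. If $M$ is power bounded and $|s_m|\to\infty$, then FPI converges to that solution unless it breaks down.
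\end{Lemma}
\begin{proof}
Put
\[
T=M\oplus1,\qquad y=\begin{bmatrix}c\\1\end{bmatrix},\qquad
\widetilde G=\frac12\begin{bmatrix}0&d\\d^\top&0\end{bmatrix},\qquad Y_0=yy^\top,
\]
and let $\widetilde R(Y)=T^\top Y(I+\widetilde GY)^{-1}T$. The vectors $y_j=(T^\top)^jy$ satisfy $y_j^\top\widetilde Gy_j=s_{j+1}-s_j$. As long as no $s_j$ vanishes, the iterates of $\widetilde R$ are therefore
\[
Y_j=y_jy_j^\top/s_j,\qquad\text{and}\qquad\det(I+\widetilde GY_j)=s_{j+1}/s_j.
\]
Define $(A,G,H)=F\bigl((T,\widetilde G,-Y_0),(I,0,Y_0)\bigr)$. Then
\[
\Rd(X)=\widetilde R(X+Y_0)-Y_0,\qquad I+\widetilde G(X+Y_0)=(I+\widetilde GY_0)(I+GX).
\]
Hence $-Y_0$ is a solution. If no $s_j$ vanishes, then $X_m=Y_m-Y_0$ and $u_m=s_m/s_1^m$. The latter identity holds in general: replace $c$ by $\tau c$ and let $\tau\to1$, avoiding the countably many values at which some $s_j$ vanishes. The convergence statement is clear from the formula for $Y_m$.

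Finally, $G=(I+\widetilde GY_0)^{-1}\widetilde G=\widetilde G+\widetilde Gyy^\top\widetilde G$ has rank at most two. We have $y^\top\widetilde Gy=-2$, and $\widetilde G$ has only one negative eigenvalue. Write a real vector as $x=x'+\beta y$ with $y^\top\widetilde Gx'=0$. Then $x'^\top\widetilde Gx'\geq0$, and so $x^\top Gx=x'^\top\widetilde Gx'+2\beta^2\geq0$.
\end{proof}

Any rational linear recurrence sequence can serve as $(s_m)_{m\geq2}$, since $M$ may be singular. Changing the first two terms of a sequence to $1,-1$ adds a nilpotent block of order two to $M$. In parts (b) and (c) below, the encoding of truth assignments by residues follows Blondel and Portier \cite{BP}.

\begin{Theorem}\label{hard}
Consider DAREs with Gaussian rational coefficients, in exact arithmetic.
\begin{itemize}
\item[\rm(a)] The problem of deciding whether FPI breaks down and the Skolem problem are computably reducible to each other.
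\item[\rm(b)] For each fixed $r\geq2$, it is NP-hard to decide whether AFPI of order $r$ breaks down.
\item[\rm(c)] It is coNP-hard to decide whether FPI is well defined and converges to a solution.
\end{itemize}
These statements remain true for real equations that have a symmetric solution and $G\geq0$ of rank at most two.
\end{Theorem}
\begin{proof}
For (a), one reduction is given by Lemmas \ref{lin}(b) and \ref{real}. For the other, $|u_m|^2$ is a computable rational linear recurrence sequence.

For (b), fix a 3-SAT formula with $\nu$ variables and $\kappa$ clauses. We first find distinct primes $p_1,\ldots,p_\nu$, and primes $q_i=O(\nu^2)$ not dividing $r$, such that $p_i$ divides the order of $r$ modulo $q_i$. The argument is the one used in \cite{AKS}. By Fouvry's theorem \cite{Fo}, there is a $c_0>0$ such that, for all large $x$, at least $c_0x/\log x$ primes $q\leq x$ have a prime factor $p>x^{2/3}$ of $q-1$. If $q\nmid r$ and $p$ does not divide the order of $r$, then $q$ divides $\prod_{j\leq x^{1/3}}(r^j-1)$. Only $O(x^{2/3})$ primes do so. Each $p$ belongs to at most $x^{1/3}$ primes $q$, so at least a constant times $x^{2/3}/\log x$ distinct primes $p$ remain. Thus $x=O(\nu^2)$ suffices, and the pairs can be found by exhaustive search.

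Declare variable $i$ true at $m$ if $m\equiv r^k\pmod{q_i}$ for some $k\equiv-1\pmod{p_i}$. At $m=r^k$ it is true exactly when $k\equiv-1\pmod{p_i}$. By the Chinese remainder theorem, every assignment occurs at some $r^k$ with $k\geq1$. Let $\phi(m)$ be the number of clauses violated at $m$. It is a sum of $\kappa$ sequences with periods $O(\nu^6)$, so its differences are realized by a permutation matrix $M$ of polynomial order. Apply Lemma~\ref{real} with $s_m=\phi(m)$ for $m\geq2$. By Lemma~\ref{lin}(c), AFPI breaks down if and only if the formula is satisfiable.

For (c), let $q_1,\ldots,q_\nu$ be the first $\nu$ primes and $Q$ their product. Declare variable $i$ true at $m$ if $q_i\mid m$, and define $\phi$ as before. Choose $0\leq\beta_i<Q$ congruent to $1$ modulo $q_i$ and to $0$ modulo the other primes. Put
\[
\psi(m)=Q+\sum_i\beta_i\,(m\bmod q_i),\qquad
s_m=m-\psi(m)-\frac{\phi(m)}{\kappa+1}\quad(m\geq2).
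\]
If $s_m=0$, then $\phi(m)=0$ by integrality. If $\phi(m)=0$, then $m'=\psi(m)\geq2$ is congruent to $m$ modulo $Q$, and so $s_{m'}=0$. Apart from two initial terms, the differences of $s_m$ are sums of sequences with polynomial periods. Hence $M$ can be taken power bounded and of polynomial order. Since $s_m\to\infty$, Lemma~\ref{real} shows that FPI is well defined and converges to a solution exactly when the formula is unsatisfiable.
\end{proof}

\begin{Remark}
Take $r=2$ in the proof of (b), and let the formula be the conjunction of all variables. The first breakdown of SDA then occurs at step $p_1\cdots p_\nu-1\geq2^\nu-1$, although $n$ and $b$ are polynomial in $\nu$. Thus, without a test on the iterate, surviving polynomially many steps does not rule out a later breakdown.
\end{Remark}

We can decide breakdown of a nonconvergent AFPI only conditionally. The \emph{weak $p$-adic Schanuel conjecture} states that $p$-adic logarithms of algebraic numbers are algebraically independent whenever they are linearly independent over $\mathbb{Q}$. Its use for isolating zeros of recurrence sequences is due to Bilu et al.\ \cite{Bilu}.

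\begin{Proposition}\label{padic}
Assume the weak $p$-adic Schanuel conjecture for some prime $p$ dividing $r$. Then breakdown of AFPI of order $r$ is decidable for Gaussian rational data.
\end{Proposition}
\begin{proof}
Embed the splitting field of $\T$ over $\mathbb{Q}(i)$ in $\overline{\mathbb{Q}}_p$. Choose $D\geq1$ such that each nonzero eigenvalue satisfies $\lambda^D=p^a\beta$ with $a\in\mathbb{Z}$ and $|\beta-1|_p\leq p^{-2}$. For $2\leq j\leq r$, the sequence $jr^k\bmod D$ is eventually periodic. It suffices to treat one $j$ and one residue $\rho$ that occurs infinitely often. Along the corresponding $k$, put $x_k=(jr^k-\rho)/D$. These integers converge $p$-adically to $x_\infty=-\rho/D\in\mathbb{Z}_p$.

By \eqref{exp}, for $\rho+Dx\geq N$,
\[
u_{\rho+Dx}=\sum_ap^{ax}g_a(x),\qquad g_a(x)=\sum_\beta g_{a,\beta}(x)\exp(x\log\beta).
\]
The $\beta$ in each sum are distinct, and the $g_{a,\beta}$ are computable polynomials with algebraic coefficients. If they all vanish, AFPI breaks down. Otherwise take the least $a$ for which some $g_{a,\beta}\neq0$. Then $g_a$ is a nonzero analytic function on $\mathbb{Z}_p$.

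Since $x_\infty$ is rational, the Taylor coefficients of $g_a$ at $x_\infty$ are polynomials in the $\log\beta$ with algebraic coefficients. The multiplicative relations among the $\beta$ are computable \cite{Ma}. The conjecture therefore lets us find the first nonzero Taylor coefficient, say that of order $e$. For all $k$ beyond a computable bound,
\[
|g_a(x_k)|_p=c_1|r|_p^{ek}
\]
with a computable $c_1>0$. After division by $p^{ax_k}$, the remaining terms have absolute value at most $c_2p^{-x_k}$ with computable $c_2$. As $x_k$ grows exponentially, $u_{jr^k}\neq0$ beyond a computable bound. The finitely many other indices are checked directly.
\end{proof}

\subsection{Existence of a positive semidefinite supersolution}

For $G,H\geq0$, the condition $\mathbb{R}_\geq\neq\emptyset$ is equivalent to statement (a) of Theorem~\ref{main}, by \cite{C}. For indefinite $H$ it can express satisfiability.

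\begin{Theorem}\label{super}
For real rational data with $G\geq0$ of rank two and $H$ symmetric, it is NP-hard to decide whether $\mathbb{R}_\geq\neq\emptyset$.
\end{Theorem}
\begin{proof}
Take a formula with $\kappa$ clauses, each having at most three literals on distinct variables, such that two clauses share at most one variable. Satisfiability remains NP-hard under this restriction. To see this, replace the occurrences of each variable by distinct copies, linked in a cycle of at least three implications.

For $z_1,\ldots,z_\kappa\in\mathbb{C}^3$, define a Hermitian matrix $\Pi$ of order $\kappa$ as follows. Let $\Pi_{ii}=\sum_a\pm|z_{ia}|^2$, with the plus sign if position $a$ of clause $i$ holds a literal and the minus sign if it is empty. For $i\neq j$, let $\Pi_{ij}=4\bar z_{ia}z_{jc}$ if literal $a$ of clause $i$ negates literal $c$ of clause $j$. If there is no such pair, let $\Pi_{ij}=0$.

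If the formula is satisfiable, unit vectors $z_i$ at true literals give $\Pi=I$. Conversely, suppose that $\Pi\geq0$ and all $z_i\neq0$. In each clause choose a literal for which $\sigma_i=|z_{ia}|$ is largest. Then $\sigma_i>0$ and $\Pi_{ii}\leq3\sigma_i^2$. Two complementary choices would give $16\sigma_i^2\sigma_j^2\leq9\sigma_i^2\sigma_j^2$. So the formula is satisfiable.

Let $A_1$ be the direct sum of two upper triangular nilpotent Jordan blocks of order $\kappa$. Let the two columns of $B_1$ be the last unit vectors of these blocks. Put $\theta_i=i+1$, $\Theta=\operatorname{diag}(\theta_i)$, and
\[
A=A_1\oplus\Theta,\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad G=BB^\top.
\]
To $z_i$ associate
\begin{equation}\label{xi}
f_i=\begin{bmatrix}z_{i1}\\z_{i2}\end{bmatrix},\qquad
x_i=\begin{bmatrix}(\theta_iI-A_1)^{-1}B_1f_i\\(z_{i1}+z_{i2}+z_{i3})e_i\end{bmatrix}.
\end{equation}
By the Vandermonde determinant, $(z_i)\mapsto\sum_ix_i$ is a linear bijection of $\mathbb{C}^{3\kappa}$. Hence a unique real symmetric $H$, computable in polynomial time, satisfies
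\begin{equation}\label{Hdef}
x_i^\ast Hx_j+f_i^\ast f_j=(1-\theta_i\theta_j)\Pi_{ij}
\end{equation}
for all $i,j$ and all $(z_i)$. Completing the square shows that, for $X\geq0$ and every $2\times3\kappa$ matrix $E$,
\begin{equation}\label{fb}
\Rd(X)\leq(A+BE)^\ast X(A+BE)+H+E^\ast E,
\end{equation}
with equality for a suitable $E$.

Suppose that the formula is satisfiable, and take unit vectors $z_i$ with $\Pi=I$. Let $E=[\,0\ f_1\ \cdots\ f_\kappa\,]$. Use the basis formed by the first $2\kappa$ unit vectors and the $x_i$. In this basis $A+BE=A_1\oplus\Theta$, and the form $H+E^\ast E$ has the trailing block $I-\Theta^2<0$. Let $P>0$ solve $P-A_1^\ast PA_1=I$. For large $\tau$, the form $X=\tau P\oplus0$ exceeds the right side of \eqref{fb}. Thus $X\in\mathbb{R}_\geq$.

Conversely, let $X\in\mathbb{R}_\geq$ and choose $E$ with equality in \eqref{fb}. The matrix $A+BE$ is block triangular and has each $\theta_i$ as an eigenvalue. A corresponding eigenvector has the form \eqref{xi}, with $f_i=Ex_i$ and $z_i\neq0$. Let $Y=[x_i^\ast Xx_j]\geq0$. By \eqref{Hdef},
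\[
Y\geq\Theta Y\Theta+\Pi-\Theta\Pi\Theta.
\]
Hence $\Pi-Y\geq\Theta^{-j}(\Pi-Y)\Theta^{-j}$ for all $j\geq1$. Letting $j\to\infty$ gives $\Pi\geq Y\geq0$, so the formula is satisfiable.
\end{proof}

\subsection{Examples}

\begin{example}
The test must use the residual, and not the difference of successive iterates. With the data printed in \cite[Example 4.2]{C}, the last two coordinates decouple into the scalar equation with $A=-2/3$, $G=2/9$ and $H=-7/2$. Its fixed-point iterates form the cycle
\[
0,\quad-\tfrac72,\quad-\tfrac{21}2,\quad0,\quad\ldots
\]
For this scalar equation, $\widehat H_k=0$ for all $k\geq1$ if $3\mid r$, and $\widehat H_k=-7/2$ for all $k$ if $r\equiv1\pmod3$. In both cases AFPI becomes stationary at a point that is not a solution, and Theorem~\ref{main} rejects the run.
\end{example}

\begin{example}
The number $K$ must grow at least like $nb$. Let $G=0$ and $H=\mathbf{1}\mathbf{1}^\top$, where $\mathbf{1}$ is the vector of ones, and define
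\[
Ae_i=(1-2^{-b})e_1+2^{-b}e_{i+1}\quad(1\leq i\leq n),\qquad e_{n+1}:=0.
\]
The equation has size $(n,b)$, and the spectral radius of $A$ is less than one. So AFPI converges R-superlinearly. The matrix $A$ describes a Markov chain which, from state 1, is absorbed only after $n$ consecutive moves of probability $2^{-b}$. Hence $\mathbf{1}^\top A^me_1\geq1-m2^{-nb}$. The residual $(A^m)^\top HA^m$ at $X_m$ therefore has norm at least $1/4$ for all $m\leq2^{nb-1}$.
\end{example}

\section{Concluding remarks}

For Gaussian rational data and exact arithmetic, polynomially many steps of AFPI settle whether it converges R-superlinearly to a solution, with no sign condition on $G$ or $H$. Convergence to a solution at any speed is decidable. The conditions on which earlier convergence theorems rest are NP-hard to decide once $H$ is indefinite, and for FPI the question of breakdown is the Skolem problem itself.

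Several questions are not settled here. The best order of $K$ lies between $nb$ and $n^4(b+\log n)$. The exact iterates may have exponentially many digits, so we obtain neither a polynomial bit complexity nor a floating-point stopping rule. When (L) holds but (S) does not, our bound on the last possible breakdown step is exponential in $n$. Finally, we have no unconditional version of Proposition~\ref{padic}.

\begin{thebibliography}{99}

\bibitem{AKS} M.~Agrawal, N.~Kayal, N.~Saxena, PRIMES is in P, Ann. of Math. 160 (2004) 781--793.

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, P.~B.~Miltersen, On the complexity of numerical analysis, SIAM J. Comput. 38 (2009) 1987--2006.

\bibitem{Bilu} Y.~Bilu, F.~Luca, J.~Nieuwveld, J.~Ouaknine, D.~Purser, J.~Worrell, Skolem meets Schanuel, in: Proceedings of MFCS 2022.

\bibitem{BP} V.~D.~Blondel, N.~Portier, The presence of a zero in an integer linear recurrent sequence is NP-hard to decide, Linear Algebra Appl. 351--352 (2002) 91--98.

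\bibitem{BG} E.~Bombieri, W.~Gubler, Heights in Diophantine Geometry, Cambridge University Press, 2006.

\bibitem{Bug} Y.~Bugeaud, A.~Dujella, W.~Fang, T.~Pejkovi\'c, B.~Salvy, Absolute root separation, Exp. Math. 31 (2022).

\bibitem{C} C.-Y.~Chiang, The convergence analysis of an accelerated iteration for solving algebraic Riccati equations, arXiv:2110.11706, 2021.

\bibitem{CF} C.-Y.~Chiang, H.-Y.~Fan, An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923, 2021.

\bibitem{EWY} K.~Etessami, D.~Wojtczak, M.~Yannakakis, Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems, Perform. Eval. 67 (2010) 837--857.

\bibitem{Fo} \'E.~Fouvry, Th\'eor\`eme de Brun--Titchmarsh; application au th\'eor\`eme de Fermat, Invent. Math. 79 (1985) 383--407.

\bibitem{HLL} T.-M.~Huang, R.-C.~Li, W.-W.~Lin, Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations, SIAM, 2018.

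\bibitem{HL} T.-M.~Huang, W.-W.~Lin, Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations, Linear Algebra Appl. 430 (2009) 1452--1478.

\bibitem{KLS} Y.-C.~Kuo, W.-W.~Lin, S.-F.~Shieh, The asymptotic analysis of the structure-preserving doubling algorithms, Linear Algebra Appl. 531 (2017) 318--355.

\bibitem{LR} P.~Lancaster, L.~Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.

\bibitem{LC18} M.~M.~Lin, C.-Y.~Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, arXiv:1706.02478, 2017.

\bibitem{LC20} M.~M.~Lin, C.-Y.~Chiang, On the semigroup property for some structured iterations, J. Comput. Appl. Math. 374 (2020) 112768.

\bibitem{Liu} C.~Liu, T.~Li, J.~Xue, R.-C.~Li, W.-W.~Lin, A unifying framework for doubling algorithms, arXiv:2602.07250, 2026.

\bibitem{Ma} D.~W.~Masser, Linear relations on algebraic groups, in: New Advances in Transcendence Theory, Cambridge University Press, 1988, pp.~248--262.

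\bibitem{MP} V.~Mehrmann, F.~Poloni, Doubling algorithms with permuted Lagrangian graph bases, SIAM J. Matrix Anal. Appl. 33 (2012) 780--805.

\bibitem{OW} J.~Ouaknine, J.~Worrell, On linear recurrence sequences and loop termination, ACM SIGLOG News 2 (2) (2015) 4--13.

\bibitem{Sh} M.~A.~Shayman, Phase portrait of the matrix Riccati equation, SIAM J. Control Optim. 24 (1986) 1--65.

\bibitem{T} P.~Tiwari, A problem that is easier to solve on the unit-cost algebraic RAM, J. Complexity 8 (1992) 393--397.

\end{thebibliography}
\end{document}
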